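# Nearly Tight Query Bounds for Choosing Tucker Core Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghadiri, Fahrbach, Fu, and Mirrokni showed that the higher-order singular values of an order-$N$ tensor suffice to choose a size-constrained Tucker core shape whose squared error is within a factor $N$ of optimal. We determine, up to polylogarithmic factors in $N$, how far this improves for algorithms that can also query the optimal error of $q$ shapes to relative accuracy $N^{-3}$, but see nothing else of the tensor. For $N^C\le q\le 2^N$, where $C$ is an absolute constant, the best worst-case ratio is $\widetilde\Theta(\sqrt{N/\log q})$. If $q=N^C$ and each queried shape has at most $c^\lambda$ parameters, where $c$ is the budget and $\lambda\ge1$, the best ratio is $\widetilde\Theta(\sqrt N+N/\lambda)$. A search that evaluates polynomially many shapes, all within the budget, has ratio $\Omega(N/\log N)$ even if its evaluations are exact. The lower bounds encode covering programs as tensors. The matching algorithms use a subadditivity property of the optimal error, which we prove for all tree tensor networks.

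## 1 Introduction

A Tucker decomposition compresses an order-$N$ tensor into a small core and $N$ factor matrices. Before computing one, a user must pick the *core shape* $\mathbf r=(R_1,\dots,R_N)$, usually subject to a limit $c$ on the number of parameters.

Ghadiri et al. (2023) compare two ways to make this choice. The first minimizes a surrogate loss built from the higher-order singular values. It is cheap, and its minimizer has at most $N$ times the optimal error. The second computes decompositions for trial shapes and follows their true errors, as in the RRE-greedy algorithm. In their experiments, the second approach is up to 1000 times slower and is not consistently more accurate.

This could reflect a weakness of the greedy rule, or a limit on what trial decompositions reveal. We therefore ask:

> *If a search may evaluate the true error of $q$ core shapes, how far below $N$ can its approximation ratio go?*

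The answer depends on the size of the trials. Polynomially many trials within the budget gain at most a logarithmic factor. Trials far above the budget bring the ratio down to about $\sqrt N$, and at inverse-polynomial accuracy this is optimal.

### 1.1 Our contributions and techniques

Our results concern randomized algorithms that see only the singular values and the answers of a loss oracle (Definition 2.1).

1. **Trials of bounded size.** With $q$ exact queries to shapes of size at most $c^\lambda$, every algorithm has ratio $\Omega(N/(\lambda\log(Nq)))$, even when all mode sizes are at most two (Theorem 3.4).

2. **Trials of any size.** For every $\delta\in(0,1]$, with $q$ queries of relative accuracy $\delta$, every algorithm has ratio $\Omega(\sqrt{N/\log(Nq)})$ on tensors with mode sizes $O(N/\delta)$ (Theorem 3.5). A constant ratio then requires $2^{\Omega(N)}$ queries. Both lower bounds use tensors whose loss, optimized over all subspaces, lies between the fractional and integer optima of a covering program.

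3. **Matching algorithms.** For accuracy $N^{-3}$, polynomially many queries of size at most $c^\lambda$ give ratio $O(\sqrt N\log^2N+N/\lambda)$. Without limits on query size or running time, $q$ queries give $O(\sqrt{N/\log q}\,\log^3N)$ for $N^C\le q\le2^N$ (Theorem 4.6). The loss is subadditive but not submodular. We use subadditivity to bound a variance, which shows that some rank reduction is cheap.

4. **Trees.** For a tree tensor network with $m$ edges and accuracy $m^{-3}$, polynomially many queries improve the surrogate's factor $m$ to $O(\sqrt m\,\log m\,\log(m\log c))$ (Theorem 5.2).

The bounds are asymptotic in $N$. The algorithms assume the oracle and do not implement it, and computing the exact loss is NP-hard (Hillar and Lim, 2013). We leave open whether exact queries of unlimited size can beat $\sqrt N$ by a polynomial factor.

### 1.2 Related works

**Core shape selection.** The factor $N$ of Ghadiri et al. (2023) comes from the error bound for the higher-order singular value decomposition, or HOSVD (De Lathauwer et al., 2000; Hackbusch, 2019). Fahrbach and Ghadiri (2025) prove that this bound is tight for HOSVD, ST-HOSVD, and HOOI at a prescribed shape. Like theirs, our examples are sparse tensors with diagonal Gram matrices. Our bounds concern the choice of shape and apply to every algorithm in the query model.

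**Structure search.** Hashemizadeh et al. (2020) grow tensor network ranks greedily. Li et al. (2023) count the loss evaluations of two local search methods under discrete convexity assumptions. Baba and Owhadi (2026) show that choosing a tree *topology* can require the spectra of exponentially many matricizations. Here the topology is fixed and its spectra are free. We know of no earlier worst-case trade-off between loss queries and approximation ratio for core shapes.

**Value oracles.** Svitkina and Fleischer (2011) establish a bicriteria threshold of $\Theta(\sqrt{n/\log n})$ for submodular minimization under a cardinality lower bound. See also Goemans et al. (2009) and Iyer and Bilmes (2013). Theorem 3.5 adapts the hidden-set function of the first two works. The new work is to realize it as a Tucker loss and keep it hidden at every rank. The algorithms in these papers need a submodular objective, so they do not apply here. Feige and Tennenholtz (2017) study size-restricted queries for maximization. We also use multilinear extensions (Calinescu et al., 2011) and truncated importance sampling in the spirit of Chatterjee and Diaconis (2018).

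## 2 Preliminaries

**Notation.** Let $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$ with $N\ge2$. Tensor norms are Frobenius norms, and projectors are orthogonal. Shapes $\mathbf r\in[I_1]\times\dots\times[I_N]$ are compared coordinatewise, and $\mathbf r\wedge\mathbf r'$ is the coordinatewise minimum. We write $x_+=\max(x,0)$. The notation $\widetilde\Theta$ hides powers of $\log N$.

**Tucker decomposition.** The loss $L(\mathbf r)$ is the least squared distance from $\mathcal X$ to a tensor of multilinear rank at most $\mathbf r$. It is nonincreasing in $\mathbf r$. Equivalently,
$$L(\mathbf r)=\min\|\mathcal X-(P_1\otimes\dots\otimes P_N)\mathcal X\|^2,$$
where $P_n$ ranges over projectors of rank $R_n$.

The size of a shape is $\operatorname{cost}(\mathbf r)=\prod_nR_n+\sum_nI_nR_n$. Given a budget $c\ge1+\sum_nI_n$, a shape is *feasible* if its size is at most $c$. Let $\mathbf r^*$ be a feasible shape of least loss, and let $\mathrm{OPT}=L(\mathbf r^*)$.

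Let $\sigma_i^{(n)}$ be the singular values of the mode-$n$ unfolding, and put $\tau_n(R)=\sum_{i>R}(\sigma^{(n)}_i)^2$. By the Eckart–Young theorem, $\tau_n(R)$ is the loss of the shape that has rank $R$ in mode $n$ and full rank elsewhere. The HOSVD bound is
$$\max_n\tau_n(R_n)\le L(\mathbf r)\le\sum_n\tau_n(R_n).\tag{1}$$

**Definition 2.1 (Query model).** A *$\delta$-oracle* is a function $\widehat L$ with $L\le\widehat L\le(1+\delta)L$. A *$q$-query algorithm* receives the dimensions, the budget, and all $\sigma_i^{(n)}$ exactly. It adaptively evaluates $\widehat L$ on at most $q$ shapes and returns a feasible shape. It is *$\lambda$-bounded* if it never queries a shape of size greater than $c^\lambda$. It has *ratio $\alpha$* if, for every tensor, budget, and $\delta$-oracle, its output has loss at most $\alpha\cdot\mathrm{OPT}$ with probability at least $2/3$.

The four HOSVD-based solvers of Ghadiri et al. (2023) have $q=0$. RRE-greedy is $1$-bounded.

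## 3 Reduction from covering programs

### 3.1 Cover tensors

**Definition 3.1.** Take a family of distinct nonempty sets $A\subseteq[N]$ of even size, each with a weight $w_A>0$ and an integer multiplicity $m_A\ge1$. Give mode $n$ an orthonormal basis consisting of $e_0$ and vectors $e_{A,j}$ for $A\ni n$ and $j\in[m_A]$. Thus $I_n=1+\sum_{A\ni n}m_A$.

Let $\mathcal E_{A,j}$ be the tensor product with factor $e_{A,j}$ in the modes of $A$ and $e_0$ elsewhere. Let $\mathcal E_0=e_0^{\otimes N}$. The *cover tensor* of the family is
$$\mathcal X=4N\|\mathcal Y\|\,\mathcal E_0+\mathcal Y,\qquad\text{where }\ \mathcal Y=\sum_{A,j}\sqrt{w_A}\,\mathcal E_{A,j}.$$

Deleting the entry $\mathcal E_{A,j}$ costs $w_A$ and saves one rank in every mode of $A$. For a shape $\mathbf r$, put $z_n=I_n-R_n$ and consider
$$\text{minimize }\sum_Aw_Ax_A\quad\text{subject to}\quad\sum_{A\ni n}x_A\ge z_n\ \ (n\in[N]),\qquad0\le x_A\le m_A.\tag{2}$$
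Write $\mathrm{LP}(\mathbf z)$ and $\mathrm{IP}(\mathbf z)$ for its real and integer optima.

**Lemma 3.2.** *The squared mode-$n$ singular values of a cover tensor are $w_A$, repeated $m_A$ times for each $A\ni n$, together with $\|\mathcal X\|^2-\sum_{A\ni n}m_Aw_A$. For every shape,*
$$\mathrm{LP}(\mathbf z)\le L(\mathbf r)\le\mathrm{IP}(\mathbf z).$$

The proof is in Appendix A. Its main step shows that tilting the factor subspaces away from $e_0$ never helps.

For the rest of this section, let $k$ be the least even integer with $2^k\ge10N(q+1)$. We use the standard indistinguishability argument (cf. Svitkina and Fleischer, 2011, Lemma 2.1).

**Lemma 3.3.** *Consider a random tensor and oracle whose dimensions, budget, and singular values are fixed. Let $L_0$ be a fixed function on shapes. Suppose that each shape $\mathbf r$ that an algorithm may query or return satisfies the following with probability at least $1-N2^{-k}$:*

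- *$\widehat L(\mathbf r)=L_0(\mathbf r)$, and*
- *if $\mathbf r$ is feasible, then $L(\mathbf r)>\alpha\cdot\mathrm{OPT}$.*

*If the algorithm makes at most $q$ queries, then it does not have ratio $\alpha$.*

*Proof.* Fix the algorithm's random bits and run it with the answers $L_0$. Its queries and output form at most $q+1$ fixed shapes. With probability at least $9/10$, all of them have the stated properties. The real run then coincides with this run and returns a shape of loss greater than $\alpha\cdot\mathrm{OPT}$. By averaging, some fixed instance makes the algorithm fail with probability at least $9/10$. ∎

### 3.2 Warm-up: Queries of bounded size

**Theorem 3.4.** *For $\lambda\ge1$, every $\lambda$-bounded $q$-query algorithm has ratio at least $N/(8\lambda k)$. This holds with an exact oracle and all $I_n\le2$.*

*Proof.* Let $N'=2\lfloor N/2\rfloor$ and $b=\lfloor N'/(4\lambda k)\rfloor$. Then $b+1>N/(8\lambda k)$, so we may assume $b\ge1$.

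Partition $[N']$ uniformly at random into $b$ small parts of size $k$ and one large part. The large part has even size at least $k$. Take the cover tensor of these parts, with all weights and multiplicities equal to one. The first $N'$ modes have size two, and any remaining mode has size one. By Lemma 3.2, the singular values do not depend on the partition.

Identify a shape with the set $K$ of modes that have rank two. Both optima of (2), and hence the loss, equal the number of parts not contained in $K$. Let
$$c=2^{bk}+2(N'+bk)+(N-N'),$$
which is the size of a shape with $|K|=bk$. The union of the small parts is feasible, so $\mathrm{OPT}\le1$.

Since $2^k\ge10N$, we have $c\le2^{bk+1}\le4^{bk}$. Every shape of size at most $c^\lambda$ therefore has $|K|\le2\lambda bk\le N'/2$. A fixed such $K$ contains a given part with probability at most $2^{-k}$. So its loss is exactly $b+1$ with probability at least $1-N2^{-k}$. Apply Lemma 3.3 with $L_0\equiv b+1$. ∎

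Whenever the loss is $b+1$, the single entry in the direction $\mathcal E_0$ is an optimal approximation. The theorem therefore also holds against a solver that returns an entire optimal decomposition.

### 3.3 Queries of any size

Large queries defeat the previous example, since truncating just two modes reveals whether they share a part. We now hide the parts behind many copies of other sets, which a typical query prefers to use.

**Theorem 3.5.** *For $0<\delta\le1$, every $q$-query algorithm with a $\delta$-oracle has ratio at least $\frac1{20}\sqrt{N/k}$. This holds with all $I_n\le2\lceil N/\delta\rceil+2$, and even if the oracle is exact on every shape of loss less than $\mathrm{OPT}/\delta$.*

*Proof.* We may assume $N>400k$. Set
$$t=\lfloor\sqrt{kN}/5\rfloor,\qquad p=t\lfloor N/(2t)\rfloor,\qquad m=\lceil N/\delta\rceil.$$
Then $2k<\sqrt{kN}/10\le t\le N/100$ and $p\ge N/4$.

**The tensor.** Group the first $2p$ modes into $p$ consecutive pairs. Partition the pairs uniformly at random into *blocks* of $t$ pairs each. Take the cover tensor of the following family.

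| Set | Weight | Multiplicity | Variable in (2) |
|---|---|---|---|
| pair $i$ | $1$ | $m$ | $x_i$ |
| union of all pairs | $t$ | $m$ | $x_0$ |
| union of the pairs in block $B$ | $k$ | $1$ | $x_B$ |

The first $2p$ modes have size $I=2m+2$, and the others have size one. The singular values do not depend on the partition. With $\zeta_i=\max(z_{2i-1},z_{2i})$, the covering constraints become
$$x_i+x_0+x_{B(i)}\ge\zeta_i\qquad(i\in[p]),\tag{3}$$
where $B(i)$ is the block containing pair $i$.

**Typical shapes.** Let $J$ index the $t$ largest values $\zeta_i$, with ties broken by index. Call the shape *typical* if every block contains at most $k$ members of $J$. A fixed shape fails to be typical with probability at most
$$\frac pt\binom tk\Big(\frac tp\Big)^k\le N\Big(\frac{et^2}{kp}\Big)^k\le N\Big(\frac{4e}{25}\Big)^k\le N2^{-k}.$$
For a typical shape, sum (3) over $i\in J$. Each variable receives a coefficient no greater than its weight, so Lemma 3.2 gives
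$$L(\mathbf r)\ge\sum_{i\in J}\zeta_i.\tag{4}$$

**Shallow queries.** Suppose $\max_i\zeta_i\le m$, and define $L_0(\mathbf r)=\sum_{i\in J}\zeta_i$. Let $x_0$ be the $t$-th largest $\zeta_i$, let $x_i=(\zeta_i-x_0)_+$, and let all $x_B=0$. This is an integer solution of value $L_0(\mathbf r)$. Together with (4), it shows that $L=L_0$ on typical shallow shapes. The oracle answers all shallow queries exactly.

**Deep queries.** Suppose $\max_i\zeta_i>m$. Let $\varphi$ be the real optimum of the program with no block variables and with demands $(\zeta_i-1)_+$. These demands are at most $2m$, so the program is feasible. Its value does not depend on the partition.

This optimum is attained at integers. Indeed, after substituting $x_i=(\zeta_i-1-x_0)_+$, the objective is piecewise linear in $x_0$ with integer breakpoints, on an interval with integer endpoints.

The blocks contribute at most one to each constraint (3), and using all of them costs $kp/t\le N$. Hence
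$$\varphi\le\mathrm{LP}(\mathbf z)\le L(\mathbf r)\le\mathrm{IP}(\mathbf z)\le\varphi+N.$$
All weights are at least one, so $\varphi\ge m\ge N/\delta$. Thus $L_0(\mathbf r)=\varphi+N$ is a valid answer for every partition, and the oracle returns it.

**The budget.** Let $c$ be the size of a shape with $z_n=1$ on exactly $2t$ modes and $z_n=0$ elsewhere. Choosing the modes of one block shows that $\mathrm{OPT}\le k$. In particular, deep shapes have loss at least $N/\delta\ge\mathrm{OPT}/\delta$.

If $\sum_nz_n\le t$, then
$$\prod_nR_n\ge I^{2p}(1-t/I)\ge I^{2p}(1-1/I)^{2t},$$
where the last inequality uses $I\ge2t$. The factor matrices are also strictly larger in total than those of the shape defining $c$. Such a shape is therefore infeasible.

So every feasible shape has $\sum_i\zeta_i>t/2$. The $\zeta_i$ are nonnegative integers, which gives $\sum_{i\in J}\zeta_i\ge\min(t,\sum_i\zeta_i)>t/2$. By (4), a typical feasible shape has loss greater than $\frac{t}{2k}\mathrm{OPT}$. Since $\frac t{2k}\ge\frac1{20}\sqrt{N/k}$, Lemma 3.3 completes the proof. ∎

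## 4 Algorithm

### 4.1 Subadditivity and the pruning problem

**Lemma 4.1.** *For all shapes, $L(\mathbf r\wedge\mathbf r')\le L(\mathbf r)+L(\mathbf r')$.*

*Proof.* Take optimal projectors for both shapes. Let $\Pi$ apply those of $\mathbf r$ in the modes where $R_n\le R_n'$. Let $\Pi'$ apply those of $\mathbf r'$ in the other modes. Applying fewer projectors cannot increase the error, so $\|(I-\Pi)\mathcal X\|^2\le L(\mathbf r)$ and $\|(I-\Pi')\mathcal X\|^2\le L(\mathbf r')$. The two projectors commute, so $I-\Pi\Pi'\preceq(I-\Pi)+(I-\Pi')$. Finally, $\Pi\Pi'\mathcal X$ has multilinear rank at most $\mathbf r\wedge\mathbf r'$. ∎

The loss need not be submodular. Take the cover tensor of $\{1,2\}$ and $\{2,3\}$ with unit weights and multiplicities. Lowering by one the ranks in $\{2\}$, $\{1,2\}$, or $\{2,3\}$ costs $1$, while lowering all three costs $2$.

Lemma 4.1 says that, from any shape, making all the reductions that $\mathbf r^*$ makes adds at most $\mathrm{OPT}$ to the loss. The next problem isolates this property.

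**Definition 4.2 (Pruning problem).** Let $U$ be a set of size $M\ge3$. We are given a nondecreasing submodular function $F:2^U\to[0,1]$. We can also evaluate, to additive error $1/(8M)$, a nondecreasing function $g$ with $g(\emptyset)=0$ and $g(S\cup\{u\})\le g(S)+1$ for all $S$ and $u$. We are promised that some unknown $T\subseteq U$ satisfies
$$F(T)=1,\qquad g(S\cup T)\le g(S)+1\quad\text{for all }S\subseteq U.$$
A *$\rho$-solution* is a set $S$ with $F(S)\ge1/4$ and $g(S)\le\rho$.

**Lemma 4.3.** *An $O(\sqrt{M\log M})$-solution can be found with probability $1-\gamma$, using $M^{O(1)}\log(2/\gamma)$ evaluations and arithmetic operations.*

*Proof.* For $y\in[0,1]^U$, let $S_y$ contain each $u$ independently with probability $y_u$. Put $G(y)=\mathbb E\,g(S_y)$ and $\bar F(y)=\mathbb E\,F(S_y)$. These functions are multilinear. Their partial derivatives $d_u$ and $f_u$ are expected marginal values and lie in $[0,1]$.

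Start with all $y_u=1/M$, so that $G(y)\le1$. At each step, estimate every $d_u$ and $f_u$ to within $1/M$ by sampling, and clip the estimates to $[0,1]$. If some $u$ satisfies
$$y_u<1\qquad\text{and}\qquad y_u\hat d_u^{\,2}\le\hat f_u+3/M,$$
increase that $y_u$ by $1/M$. Otherwise stop. There are at most $M^2$ steps. By Hoeffding's inequality, the stated number of samples makes all estimates accurate with probability $1-\gamma/2$.

*The loss stays small.* A step raises $G$ by $d_u/M$ and $\bar F$ by $f_u/M$, and it satisfies $y_ud_u^2\le f_u+6/M$. The total increase in $\bar F$ is at most one. By Cauchy–Schwarz,
$$\sum_{\text{steps}}\frac{d_u}M\le\Big(\sum_{\text{steps}}\frac{y_ud_u^2}M\Big)^{1/2}\Big(\sum_{\text{steps}}\frac1{My_u}\Big)^{1/2}\le\sqrt{7M(1+\ln M)}.$$

*The process does not stop while $\bar F(y)<1/2$.* The function $h(S)=g(S\cup T)-g(S)$ takes values in $[0,1]$. For $u\in T$, the derivative of $\mathbb E\,h(S_y)$ in $y_u$ is $-d_u$. The variables $(\mathbf 1[u\in S_y]-y_u)/\sqrt{y_u(1-y_u)}$ with $y_u<1$ are orthonormal and have mean zero. Bessel's inequality gives
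$$\sum_{u\in T}(1-y_u)\,y_ud_u^2\le\operatorname{Var}h(S_y)\le\tfrac14.$$
Submodularity of $F$ gives
$$\sum_{u\in T}(1-y_u)f_u\ge\mathbb E[F(S_y\cup T)-F(S_y)]=1-\bar F(y)>\tfrac12.$$
So some $u$ has $y_u<1$ and $y_ud_u^2\le f_u$. This $u$ passes the test.

*Rounding.* At the end, $\Pr[F(S_y)\ge1/4]\ge1/3$ and $\Pr[g(S_y)>6G(y)]\le1/6$. Draw $O(\log(2/\gamma))$ samples. Among those with $F\ge1/4$, return the one with the least estimate of $g$. With probability $1-\gamma/2$, it is a $(6G(y)+1)$-solution. ∎

More queries allow longer steps. We prove the following in Appendix B.

**Lemma 4.4.** *For $\ln^2M\le\kappa\le M$, an $O(\sqrt{M\log M/\kappa})$-solution can be found with probability $1-\gamma$, using $e^{O(\kappa)}\log(2/\gamma)$ evaluations of $g$ and unrestricted computation.*

### 4.2 Pruning down to the budget

For $\beta\ge0$, define the *floor shape* $\boldsymbol\ell(\beta)$ by $\ell_n=\min\{R\ge1:\tau_n(R)\le\beta\}$. Let $\beta_0$ be the least $\beta$ for which this shape is feasible. By (1), we have $\boldsymbol\ell(\beta)\le\mathbf r^*$ whenever $\beta\ge\mathrm{OPT}$, and so
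$$\beta_0\le\mathrm{OPT}\le L(\boldsymbol\ell(\beta_0))\le N\beta_0.\tag{5}$$
If $\beta_0=0$, or $\lambda<2$, or $N$ is below an absolute constant, we return $\boldsymbol\ell(\beta_0)$. Assume from now on that none of these holds and that $\delta\le N^{-3}$.

Fix $\beta\ge\beta_0$ and write $\boldsymbol\ell=\boldsymbol\ell(\beta)$. Every shape $\mathbf r\ge\boldsymbol\ell$ has loss at most $N\beta$. By Lemma 4.1, lowering one rank $R_n$ to a value at least $\ell_n$ adds at most $\beta$ to the loss.

We measure progress by two potentials, each with a target:
$$\Phi_1(\mathbf r)=\sum_n\ln\frac{R_n}{\ell_n},\qquad B_1=\ln\Big(1+\frac{c-\operatorname{cost}(\boldsymbol\ell)}{\prod_n\ell_n}\Big),$$
$$\Phi_2(\mathbf r)=\operatorname{cost}(\mathbf r)-\operatorname{cost}(\boldsymbol\ell),\qquad B_2=c-\operatorname{cost}(\boldsymbol\ell).$$
If $\beta\ge\mathrm{OPT}$, then $\Phi_i(\mathbf r^*)\le B_i$ for $i=1,2$, and $I_n(R_n^*-\ell_n)\le B_2$ for all $n$.

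**Lemma 4.5 (One round).** *Suppose $\beta\ge\mathrm{OPT}$, $\mathbf r\ge\boldsymbol\ell$, and $D=\Phi_i(\mathbf r)-B_i>0$. We can construct a pruning problem with $M=\Theta(N\log N)$ such that any $\rho$-solution gives a shape $\mathbf r'$ with*
$$\boldsymbol\ell\le\mathbf r'\le\mathbf r,\qquad\Phi_i(\mathbf r')-B_i\le\tfrac{15}{16}D,\qquad L(\mathbf r')\le L(\mathbf r)+\rho\beta.$$

*Proof.* A *move* is a pair $(n,R)$ with $\ell_n\le R\le R_n$. For a set $S$ of moves, obtain $\mathbf r^S$ from $\mathbf r$ by lowering each rank to the least value that $S$ names for it. Define the *gain* $\Gamma(S)=\Phi_i(\mathbf r)-\Phi_i(\mathbf r^S)$.

The potential is a multilinear polynomial in the variables $\ln R_n$ (for $i=1$) or $R_n$ (for $i=2$), and its nonconstant coefficients are nonnegative. The marginal gain of a move is the decrease in its variable times a partial derivative. Neither factor increases as $S$ grows, so $\Gamma$ is nondecreasing and submodular.

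For each $n$ and each $j=0,\dots,\lceil\log_22N\rceil$, put into $U$ the move $(n,R)$ with the largest $R$ whose gain is at least $2^{-j}D$. If there is none, add a dummy move with no effect. Set
$$F(S)=\min\{1,4\Gamma(S)/D\},\qquad g(S)=\big(L(\mathbf r^S)-L(\mathbf r)\big)/\beta.$$
Each move raises $g$ by at most one. The oracle gives $g$ to within $\delta N\le1/(8M)$.

Call a move *safe* if $R\ge\min(R_n,R_n^*)$, and let $T$ be the set of safe moves in $U$. Then $\mathbf r^{S\cup T}\ge\mathbf r^S\wedge\mathbf r^*$, so Lemma 4.1 gives $g(S\cup T)\le g(S)+1$.

It remains to show that $\Gamma(T)\ge D/4$. The moves $u_n^*=(n,\min(R_n,R_n^*))$ together gain at least $D$. If one of them alone gains at least $D$, then the move with $j=0$ in that mode is safe and suffices.

Otherwise, discard each $u_n^*$ with gain below $D/(2N)$. By submodularity, the rest together gain at least $D/2$. For each remaining $u_n^*$, some safe move in $U$ in the same mode has at least half its gain, and so moves the variable at least half as far. By multilinearity, moving all these variables exactly halfway gains as much as a uniformly random subset of the remaining $u_n^*$ does in expectation. By submodularity, this is at least $D/4$.

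Thus $F(T)=1$. Finally, a $\rho$-solution $S$ has $\Gamma(S)\ge D/16$, so we take $\mathbf r'=\mathbf r^S$. ∎

**Algorithm description.** We guess $\beta$ and start from an oversized shape. The first phase shrinks the core, and the second shrinks the total size. Each phase ends by resetting one rank to its floor, which removes the last of the excess.

> **Algorithm 1: `CoreShapePruning`**
>
> Put $\boldsymbol\ell(\beta_0)$ in a candidate list. For each $\beta=2^j\beta_0$ with $0\le j\le\lceil\log_2N\rceil$:
>
> 1. For each $n$, let $R_n$ be the largest integer $R\in[\ell_n,I_n]$ with $I_n(R-\ell_n)\le B_2$ and $\ln(R/\ell_n)\le\min\{1,(\lambda-1)/N\}\,B_1$.
> 2. For $i=1,2$:
>    - While $\Phi_i(\mathbf r)>(1+1/N)B_i$, perform a round of Lemma 4.5. Abandon this $\beta$ if the round finds no set with $F\ge1/4$.
>    - Reset to its floor the one rank for which this lowers $\Phi_i$ the most.
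> 3. Add $\mathbf r$ to the list.
>
> Return the candidate with the least value of $\widehat L$.

**Theorem 4.6.** *There is an absolute constant $C$ such that the following hold for $\delta\le N^{-3}$.*

*(a) For every $\lambda\in[1,\infty]$, a $\lambda$-bounded algorithm has ratio $O(\sqrt N\log^2N+N/\lambda)$. It uses at most $N^C$ queries and $\operatorname{poly}(\sum_nI_n)$ real operations.*

*(b) For $N^C\le q\le2^N$, a $q$-query algorithm, with unrestricted query sizes and running time, has ratio $O(\sqrt{N/\log q}\,\log^3N)$.*

*Proof.* The cases in which we return $\boldsymbol\ell(\beta_0)$ follow from (5). We analyze Algorithm 1 in the remaining case.

*Feasibility.* Resetting all ranks gains $\Phi_i(\mathbf r)$. By submodularity, the best single reset gains at least $\Phi_i(\mathbf r)/N$. Phase $i$ therefore ends with $\Phi_i\le(1-1/N)(1+1/N)B_i\le B_i$. For $i=2$, this says that the shape is feasible.

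*Number of rounds.* Initially $\Phi_1\le NB_1$. After the first phase, the core and each factor matrix exceed their sizes at $\boldsymbol\ell$ by at most $B_2$, so $\Phi_2\le(N+1)B_2$. Each phase thus reduces an excess of at most $NB_i$ to at most $B_i/N$. This takes $O(\log N)$ rounds.

*Query size.* Every query is feasible or lies below a shape from step 1. The core of that shape has size at most $e^{(\lambda-1)B_1}\prod_n\ell_n\le c^{\lambda-1}$, because $\lambda\ge2$ and $e^{B_1}\prod_n\ell_n\le c$. Each factor matrix has size at most $c$. The total is at most $(N+1)c^{\lambda-1}\le c^\lambda$.

*Loss.* By (5), some guess has $\mathrm{OPT}\le\beta\le2\,\mathrm{OPT}$. For this guess, $\Phi_1(\mathbf r^*)\le B_1$ implies that step 1 sets $R_n<R_n^*$ in at most $N/(\lambda-1)\le2N/\lambda$ modes. The initial loss is therefore at most $\mathrm{OPT}+2N\beta/\lambda$.

Take $\gamma=1/N$, so that all rounds for this guess succeed with probability at least $2/3$. Each round adds at most $\rho\beta$ to the loss, and each reset adds at most $\beta$. The final selection loses a factor of at most $1+\delta$. The ratio is $O(\rho\log N+N/\lambda)$.

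Lemma 4.3 gives $\rho=O(\sqrt N\log N)$, which proves (a).

For (b), take $\lambda=\infty$ and $\kappa=(\ln q)/C'$, where $C'$ is a large constant. If $\kappa<\ln^2M$, then (a) already gives the claimed ratio. Otherwise, Lemma 4.4 uses at most $q$ queries over all rounds and gives $\rho=O(\sqrt{N/\log q}\,\log N)$. ∎

Theorems 3.4, 3.5, and 4.6 together give both $\widetilde\Theta$ bounds in the abstract.

## 5 Tree tensor network decompositions

Consider a rooted tree with $m$ edges whose leaves are the modes, as in Ghadiri et al. (2023, Definition 5.1). Let $S_e$ be the set of modes below edge $e$. A shape assigns each edge a rank $1\le R_e\le\prod_{n\in S_e}I_n$.

A tensor has a decomposition of this shape exactly when its $S_e$-matricization has rank at most $R_e$ for every $e$ (Hackbusch, 2019, Chapter 11). Let $L(\mathbf r)$ be the least squared distance from $\mathcal X$ to such a tensor.

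The cost of a shape is $\sum_v\operatorname{size}_v(\mathbf r)$. Here $\operatorname{size}_v$ is the product of the ranks of the edges at $v$, multiplied by $I_n$ if $v$ is leaf $n$. An algorithm receives the singular values of all $m$ matricizations.

**Lemma 5.1.** *For every tree and all shapes, $L(\mathbf r\wedge\mathbf r')\le L(\mathbf r)+L(\mathbf r')$.*

Every shape is the minimum of $m$ shapes that each truncate one edge. Hence Lemma 5.1 implies the usual tail-sum bound for trees. Its proof needs more care than that of Lemma 4.1, because projectors taken from two different solutions need not commute.

**Theorem 5.2.** *For every tree with $m\ge2$ edges and $\delta\le m^{-3}$, there is an algorithm with $\operatorname{poly}(m,\log\log c)$ queries of unrestricted size and ratio $O(\sqrt m\,\log m\,\log(m\log c))$.*

Both proofs are in Appendix C. A star gives the Tucker format, so for $\delta=m^{-3}$, Theorem 3.5 shows that the exponent $1/2$ cannot be improved over the class of all trees.

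## A Missing analysis from Section 3

### Proof of Lemma 3.2

The indices of any two nonzero entries of $\mathcal X$ differ in at least two modes. Each unfolding therefore has a diagonal Gram matrix, and the singular values follow.

For the upper bound, take an integer solution of (2) and delete the entries $\mathcal E_{A,j}$ with $j\le x_A$. The result has mode-$n$ rank at most $I_n-z_n$, and its squared error is $\sum_Aw_Ax_A$.

For the lower bound, let $P=\bigotimes_nP_n$ be optimal.

**Step 1: We may assume $P_ne_0=e_0$ for all $n$.** In this step, rescale so that $\|\mathcal Y\|=1$ and $\mathcal X=4N\mathcal E_0+\mathcal Y$. Put $s_n=\|(I-P_n)e_0\|$. Keeping only $4N\mathcal E_0$ has loss one, so
$$1\ge\|\mathcal X\times_n(I-P_n)\|\ge4Ns_n-1.$$
Thus $s_n\le1/(2N)$. Let $\omega=\sum_ns_n^2\le1$.

Write $P_ne_0/\|P_ne_0\|=u_n=c_ne_0+s_nv_n$, where $c_n=\sqrt{1-s_n^2}$ and $v_n\perp e_0$ is a unit vector (or zero if $s_n=0$). The projector $P_n-u_nu_n^\top$ annihilates $e_0$. Hence
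$$P_n'=P_n-u_nu_n^\top+e_0e_0^\top$$
is a projector of rank $R_n$ that fixes $e_0$. The difference
$$P_n-P_n'=c_ns_n(e_0v_n^\top+v_ne_0^\top)+s_n^2(v_nv_n^\top-e_0e_0^\top)\tag{6}$$
has operator norm $s_n$. Put $P'=\bigotimes_nP_n'$.

Define the *level* of an entry to be the number of modes in which its index is not $0$. The tensor $\mathcal Y$ is supported on even levels that are at least two. We compare the three terms of $\langle\mathcal X,P\mathcal X\rangle$ with those for $P'$.

First,
$$\langle\mathcal E_0,(P-P')\mathcal E_0\rangle=\prod_n(1-s_n^2)-1\le-\omega/2.$$

Second, the part of $P\mathcal E_0=\bigotimes_nc_nu_n$ on levels at least two has squared norm at most $\sum_{n<n'}s_n^2s_{n'}^2\le\omega^2$. Since $P'\mathcal E_0=\mathcal E_0$, we get $\langle\mathcal Y,(P-P')\mathcal E_0\rangle\le\omega$.

Third, expand $P=\bigotimes_n(P_n'+(P_n-P_n'))$. Each $P_n'$ preserves levels, while the first summand in (6) changes the level by exactly one. In a term with exactly one difference, that summand therefore contributes zero to $\langle\mathcal Y,P\mathcal Y\rangle$. These terms contribute at most $\omega$ in total. The terms with at least two differences contribute at most
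$$\prod_n(1+s_n)-1-\sum_ns_n\le\Big(\sum_ns_n\Big)^2\le N\omega.$$

Combining the three bounds, and using $N\ge2$,
$$\langle\mathcal X,(P-P')\mathcal X\rangle\le(-8N^2+8N+N+1)\,\omega\le0.$$
The loss of $P$ is $\|\mathcal X\|^2-\langle\mathcal X,P\mathcal X\rangle$, so $P'$ is also optimal.

**Step 2: Extracting a fractional cover.** Now suppose that every $P_n$ fixes $e_0$. For each $A$, consider the tensor product of $e_0^\perp$ in the modes of $A$ and $\mathbb Re_0$ elsewhere. These spaces are mutually orthogonal, and $P$ preserves each of them.

Let $\mathcal E_A=\sum_j\mathcal E_{A,j}$ and $x_A=\|\mathcal E_A-P\mathcal E_A\|^2\in[0,m_A]$. Then $L(\mathbf r)=\sum_Aw_Ax_A$. For $n\in A$,
$$x_A\ge\|\mathcal E_A\times_n(I-P_n)\|^2=\sum_j\|(I-P_n)e_{A,j}\|^2.$$
The equality holds because $A$ contains a second mode, in which the summands are orthogonal. Summing over $A\ni n$ gives $\sum_{A\ni n}x_A\ge\operatorname{tr}(I-P_n)=z_n$. Thus $x$ is feasible for (2). ∎

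## B Missing analysis from Section 4

### Proof of Lemma 4.4

We keep the notation of Lemma 4.3 and again start with all $y_u=1/M$.

**One step.** Put $a_u=(1-y_u)/y_u\le M-1$. For each $A\subseteq U$ with $F(A)=1$, let
$$\Delta_A(\eta)=\sum_{u\in A}\ln(1+\eta a_u),$$
and let $\eta_A$ be the largest $\eta\in(0,1/2]$ with $\eta\Delta_A(\eta)\le\kappa$. Obtain $y^A$ from $y$ by adding $\eta_A(1-y_u)$ to each coordinate $u\in A$. Estimate all values $G(y^A)$ to within one, and move to the point with the least estimate. Stop when the chosen values $\eta_A$ sum to at least one.

**Loss and progress.** The set $S_{y^A}$ is distributed as $S_y\cup A'$, where $A'$ keeps each element of $A$ independently with probability $\eta_A$. The promise gives $G(y^T)\le G(y)+1$, so each step raises $G$ by at most three.

Every submodular $f$ satisfies $\mathbb Ef(A')\ge(1-\eta_A)f(\emptyset)+\eta_Af(A)$ (Feige et al., 2011). Applying this to $F(S_y\cup\cdot)$ shows that each step multiplies $1-\bar F$ by at most $1-\eta_A$. At the end, $\bar F\ge1-1/e>1/2$.

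**Number of steps.** At most two steps have $\eta_A=1/2$. Each of the other $s$ steps raises $\sum_u\ln y_u$ by $\Delta_A(\eta_A)=\kappa/\eta_A$, and the total rise is at most $M\ln M$. Summing over these steps,
$$s^2\le\Big(\sum\eta_A\Big)\Big(\sum\frac1{\eta_A}\Big)\le\frac{3M\ln M}{2\kappa}.$$
Hence $G=O(\sqrt{M\log M/\kappa})$ at the end. We round as in Lemma 4.3.

**Estimation.** We show that one sample from the law $\mu$ of $S_y$ serves all sets $A$. Fix $A$, write $\eta=\eta_A$, and let $\nu$ be the law of $S_{y^A}$. The likelihood ratio $\Lambda=d\nu/d\mu$ is a product of independent factors $\Lambda_u$ over the $u\in A$ with $y_u<1$. The factor $\Lambda_u$ equals $1+\eta a_u$ if $u$ is present and $1-\eta$ otherwise.

Let $\theta=1/\ln M\le1$. Jensen's inequality gives $\mathbb E_\mu\Lambda_u^\theta\le1$, so
$$\mathbb E_\mu\Lambda_u^{1+\theta}-1\le\mathbb E_\mu[(\Lambda_u-1)\Lambda_u^\theta]=\eta(1-y_u)\big[(1+\eta a_u)^\theta-(1-\eta)^\theta\big].$$
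Since $\theta\ln(1+\eta a_u)\le1$ and $\eta\le1/2$, we have
$$(1+\eta a_u)^\theta-1\le2\theta\ln(1+\eta a_u),\qquad1-(1-\eta)^\theta\le2\theta\eta,\qquad\eta(1-y_u)\le2\ln(1+\eta a_u).$$
These give $\mathbb E_\mu\Lambda_u^{1+\theta}\le1+6\theta\eta\ln(1+\eta a_u)$. Multiplying over $u$ yields $\mathbb E_\nu\Lambda^\theta\le e^{6\theta\kappa}$. By Markov's inequality,
$$\nu(\Lambda>e^{8\kappa})\le e^{-2\theta\kappa}\le M^{-2}.$$

Let $\hat g$ be the available estimate of $g$. Because $0\le g\le M$, the mean of $\hat g\,\Lambda\,\mathbf 1[\Lambda\le e^{8\kappa}]$ under $\mu$ is within $1/M+1/(8M)<1/2$ of $G(y^A)$. This variable has absolute value at most $(M+1)e^{8\kappa}$. By Hoeffding's inequality and a union bound over all $2^M$ sets and all steps, $M^{O(1)}e^{16\kappa}\log(2/\gamma)$ samples suffice. This is $e^{O(\kappa)}\log(2/\gamma)$. ∎

## C Tree tensor networks

### Proof of Lemma 5.1

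We use a leaves-to-root truncation, as in Grasedyck (2010), but draw the subspaces from two different approximations. Let $\mathcal Z$ and $\mathcal Z'$ be optimal for $\mathbf r$ and $\mathbf r'$. Order the edges $e_1,\dots,e_m$ so that each follows all edges below it. Put $\mathcal W_j=\mathcal Z$ if $R_{e_j}\le R'_{e_j}$, and $\mathcal W_j=\mathcal Z'$ otherwise.

Start with $\Pi_0=I$. Let $P_j$ act on the modes in $S_{e_j}$ by projecting onto the column space of the $S_{e_j}$-matricization of $\Pi_{j-1}\mathcal W_j$. Set $\Pi_j=P_j\Pi_{j-1}$.

We claim that the $P_j$ commute. Each earlier projector acts either inside $S_{e_j}$ or on modes disjoint from it. By induction, $\Pi_{j-1}=\Pi^{\rm in}\otimes\Pi^{\rm out}$ for two projectors acting on these two groups of modes. The chosen column space lies in the range of $\Pi^{\rm in}$, and so in the range of every earlier inside projector. Hence $P_j$ commutes with all earlier projectors. The same factorization shows that this space has dimension at most $\min(R_{e_j},R'_{e_j})$.

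Every $P_j$ fixes $\Pi_m\mathcal X$, so this tensor has ranks at most $\mathbf r\wedge\mathbf r'$. The differences $D_j=\Pi_{j-1}-\Pi_j$ are mutually orthogonal projectors, and $D_j\mathcal W_j=0$. Therefore
$$\|\mathcal X-\Pi_m\mathcal X\|^2=\sum_j\|D_j(\mathcal X-\mathcal W_j)\|^2\le\|\mathcal X-\mathcal Z\|^2+\|\mathcal X-\mathcal Z'\|^2.\qquad∎$$

### Proof of Theorem 5.2

By Lemma 5.1, the bounds (1) and (5) hold with edges in place of modes, so we may assume that $m$ is large and $\beta_0>0$. The cost is still multilinear with nonnegative coefficients. Thus Lemma 4.5 for $\Phi_2$ and the second phase of Algorithm 1 carry over. We replace only the starting shape and the first phase.

Consider a guess with $\mathrm{OPT}\le\beta\le2\,\mathrm{OPT}$. If $B_2=0$, then $\boldsymbol\ell=\mathbf r^*$, and we use this shape. Otherwise define
$$b_v=\ln\Big(1+\frac{B_2}{\operatorname{size}_v(\boldsymbol\ell)}\Big),\qquad x_e=\ln\frac{R_e}{\ell_e},\qquad\psi_v=\Big(\frac1{b_v}\sum_{e\ni v}x_e-1\Big)_+,\qquad\Psi=\sum_v\psi_v.$$
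We have $0<b_v\le\ln c$ and $\Psi(\mathbf r^*)=0$. Start with the largest ranks for which $x_e\le b_v$ at both endpoints $v$ of each edge. This shape dominates $\mathbf r^*$, so its loss is at most $\mathrm{OPT}$. It has $\Psi\le2m$.

**One round for $\Psi$.** Let $D=\Psi(\mathbf r)>0$. If a set $S$ of moves lowers each $x_e$ by $d_e(S)$, then its gain is
$$\Gamma(S)=\sum_v\min\Big\{\psi_v,\ \frac1{b_v}\sum_{e\ni v}d_e(S)\Big\}.$$
This is nondecreasing and submodular, since each $d_e(S)$ is a maximum over the moves in $S$.

For every edge $e$, endpoint $v$, and $j=0,\dots,\lceil\log_28m\rceil$, include the smallest move that lowers $x_e$ by at least $2^{-j}Db_v$, or a dummy move if there is none. This gives $M=\Theta(m\log m)$ moves. Let $T$ be the safe ones, and let $d_e^*$ be the decrease in $x_e$ from $\mathbf r$ to $\mathbf r\wedge\mathbf r^*$. The choice of thresholds gives
$$\frac{d_e(T)}{b_v}\ge\frac12\min\Big\{D,\frac{d_e^*}{b_v}\Big\}-\frac D{8m}.$$
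Also, $\sum_{e\ni v}d_e^*/b_v\ge\psi_v$ and $D\ge\psi_v$. Therefore
$$\Gamma(T)\ge\sum_v\Big(\frac{\psi_v}2-\frac{\deg(v)\,D}{8m}\Big)=\frac D4.$$
Define $F$ and $g$ as in Lemma 4.5. Lemma 4.3 then multiplies $\Psi$ by at most $15/16$ and adds $O(\sqrt m\log m)\,\beta$ to the loss.

**Passing to the second phase.** After $O(\log(m\log c))$ rounds, $\Psi\le1/\ln c\le1$. Then $\sum_{e\ni v}x_e\le b_v+\min(b_v,1)$ at every node. Since $e^{b+\min(b,1)}-1\le4(e^b-1)$ for all $b\ge0$, we obtain
$$\operatorname{size}_v(\mathbf r)-\operatorname{size}_v(\boldsymbol\ell)\le4B_2.$$
Hence $\Phi_2\le4(m+1)B_2$, and the second phase reaches a feasible shape in $O(\log m)$ more rounds.

Choose $\gamma$ so that all rounds succeed with probability at least $2/3$. Summing their contributions to the loss gives the stated ratio. ∎
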